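\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\begin{document}
\title{Dismantling Lattices to a Prescribed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A lattice that can be dismantled element by element has sublattices of all smaller sizes. For general lattices, Birkhoff asked for the least number $\psi(n)$ of elements that forces a sublattice with exactly $n$ elements. We prove that $2^{\sqrt n/200}\le\psi(n)\le(4n)^{2n^2}$ for all $n\ge2$, so that $\psi$ is exponential in a power of $n$. If any size between $n^\alpha$ and $n$ is accepted, there is a sharp threshold. For $\alpha\le1/3$, every finite lattice with at least $n^\alpha$ elements has such a sublattice. For each fixed $\alpha\in(1/3,1]$, the number of elements needed to force one is $2^{n^{\Theta(1)}}$.
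\end{abstract}

\section{Introduction}

To dismantle a lattice is to remove parts of it in such a way that a sublattice remains. The classical theory removes one doubly irreducible element at a time \cite{Rival74,KR}. Felde and Koyda \cite{FK} remove whole intervals and show that this process ends in a unique DI-core. They also exhibit a lattice from which no dismantling interval can be removed. Their example raises the question of what can be achieved when sets of any shape may be removed. How much must be lost in one step, and which sizes can be reached? In Formal Concept Analysis, this asks for the possible numbers of concepts in the closed subcontexts of a context \cite{KS}.

The question about sizes goes back to Birkhoff \cite[Problem~1]{Birkhoff}. He asked for the least $\psi(n)$ such that every lattice with at least $\psi(n)$ elements has a sublattice with exactly $n$ elements. Havas and Ward \cite{HW} proved that $\psi(n)$ exists, with a bound that is doubly exponential in $n$. The set of sizes of sublattices was studied further in \cite{NR}. We are not aware of an earlier singly exponential upper bound for $\psi$, or of a superpolynomial lower bound. Concerning single steps, a maximal sublattice of a distributive lattice with at least three elements keeps at least two thirds of them \cite{Rival73}. In contrast, there are arbitrarily large lattices in which some maximal sublattice has only $14$ elements \cite{AFNS}.

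In this paper we determine the type of growth of Birkhoff's function by proving
\[
2^{\sqrt n/200}\le\psi(n)\le(4n)^{2n^2}\qquad(n\ge2).
\]
The lower bound comes from explicit lattices. The exact power of $n$ in the exponent remains open.

For single steps we find the exact exponent. Every lattice with $N\ge3$ elements has a proper sublattice with at least $N^{1/3}$ elements, and for infinitely many $N$ this is optimal up to a logarithmic factor. Hence every finite lattice with more than $n$ elements can be dismantled to some size between $n^{1/3}$ and $n$. We show that the narrower range from $n^\alpha$ to $n$, for fixed $\alpha>1/3$, is missed by lattices whose size is exponential in a power of $n$.

Section~\ref{sec:basics} fixes the notation. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:step} treats single steps. Section~\ref{sec:lower} turns a lattice that misses a range of sizes into an exponentially large one and derives the main theorems. Section~\ref{sec:conclusion} concludes.

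\section{Basics}\label{sec:basics}

All lattices are finite, except for the auxiliary lattices $Z$ and $\Lambda$ and their parts in Section~\ref{sec:lower}. Sublattices are nonempty and need not contain the least element $\bot$ or the greatest element $\top$. We write $(x]$ and $[x)$ for the ideal and the filter of $x$. The \emph{length} of a lattice is the largest size of a chain minus one. For $a\le b$, the number of maximal chains of $[a,b]$ is denoted by $c(a,b)$. Two elements are \emph{complementary} if their infimum is $\bot$ and their supremum is $\top$. The lattice of length two with $k$ atoms is $M_k$. A subset of a lattice that contains $\top$ and is closed under infima is itself a lattice, in which the supremum of two members is the least member above both. Logarithms have base~$2$.

A lattice $L$ is \emph{dismantlable} if it has a chain of sublattices of sizes $1,2,\dots,|L|$. Following \cite{FK}, an interval $[u,v]$ is \emph{quasi-dismantling} if $u$ is supremum-prime in $(v]$ and $v$ is infimum-prime in $[u)$. Equivalently, $L\setminus[u,v]$ is closed under $\vee$ and $\wedge$. The interval is \emph{dismantling} if moreover $u\ne\bot$ and $v\ne\top$.

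\begin{definition}
For $0<\alpha\le1$ and $n\ge2$, let $\psi_\alpha(n)$ be the least $N$ such that every lattice with at least $N$ elements has a sublattice $K$ with $n^\alpha\le|K|\le n$. Thus $\psi=\psi_1$.
A lattice $L$ \emph{has the gap $(k,n)$} if $|L|>n$ and every sublattice with at most $n$ elements has at most $k$ elements.
\end{definition}

Take some points and lines of a projective plane, order them by incidence, and add $\bot$ and $\top$. The result is a \emph{configuration lattice}. The supremum of two points is their connecting line if that line is present, and $\top$ otherwise. The dual rule holds for lines. A \emph{quadrangle} consists of four points, no three of them collinear. For a prime $p$, the lattice of all points and lines of the plane over $\mathbb F_p$ is generated by each of its quadrangles.

Besides Bertrand's postulate we use two standard tools. The theorem of Motzkin and Straus \cite{MS} concerns a graph without a clique of size $k+1$, with vertex weights $w(x)\ge0$ of total $S$. It states that the sum of $w(x)w(y)$ over all ordered non-adjacent pairs, including those with $x=y$, is at least $S^2/k$. The Chernoff bounds \cite[Thms.~4.4, 4.5]{MU} state that a binomial variable $X$ with mean $E$ satisfies $\Pr(X\ge t)\le2^{-t}$ for $t\ge6E$, and $\Pr(X\le E/2)\le\exp(-E/8)$.

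\section{Dismantlable Sublattices of Large Lattices}\label{sec:upper}

Like Havas and Ward, we look for a long chain or a large $M_k$. The latter plays the role of a sunflower in the sense of Erd\H os and Rado \cite{ER}. Throughout this section $k\ge2$. We first show that in a lattice without $M_{k+1}$, few elements lie on few maximal chains.

\begin{lemma}\label{lem:weight}
If $L$ has length at most $h$ and no sublattice $M_{k+1}$, then
\[
\sum_{x\in L}\frac1{c(\bot,x)\,c(x,\top)}\le(2k)^h.
\]
\end{lemma}
\begin{proof}
Denote the summands by $w(x)$ and the sum by $S$. We use induction on $h$ and may assume $|L|\ge2$. A set of $k+1\ge3$ pairwise complementary elements would generate $M_{k+1}$, so there is none. Each non-complementary pair, including each pair $(x,x)$, lies above an atom or below a coatom. The theorem of Motzkin and Straus gives
\[
\frac{S^2}{k}\le\sum_{a\text{ atom}}\Bigl(\sum_{x\ge a}w(x)\Bigr)^2+\sum_{b\text{ coatom}}\Bigl(\sum_{x\le b}w(x)\Bigr)^2.
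\]
For an atom $a$, the Cauchy--Schwarz inequality yields
\[
\Bigl(\sum_{x\ge a}w(x)\Bigr)^2\le\Bigl(\sum_{x\ge a}w(x)\frac{c(a,x)}{c(\bot,x)}\Bigr)\Bigl(\sum_{x\ge a}\frac1{c(a,x)\,c(x,\top)}\Bigr).
\]
The last factor is at most $(2k)^{h-1}$ by induction. For $x\ne\bot$, the numbers $c(a,x)$ over the atoms $a\le x$ add up to $c(\bot,x)$. The atoms therefore contribute at most $(2k)^{h-1}S$, and dually so do the coatoms. Hence $S\le(2k)^h$. \qed
\end{proof}

We now count maximal chains by splitting them near the middle. Since $L$ need not be graded, a chain may jump over the middle, and the induction has to account for such jumps. Let $\rho\colon L\to\mathbb Z$ be strictly increasing. The \emph{type} of a maximal chain $a=x_0<\dots<x_r=b$ of $[a,b]$ is $(g_1,\dots,g_r)$, where $g_s=\rho(x_s)-\rho(x_{s-1})$. Put $\beta=4k$ and $f(t)=2t(t-1)$.

\begin{lemma}\label{lem:chains}
Let $L$ have no sublattice $M_{k+1}$, let $a<b$, and put $\ell=\rho(b)-\rho(a)$.
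\begin{enumerate}
\item For $r\ge2$, at most $\beta^{f(\ell)-f(g_1)-f(g_r)}$ maximal chains of $[a,b]$ have a given type $(g_1,\dots,g_r)$.
\item For $r\ge1$, their number is at most $\beta^{f(\ell)-f(g_1)}$ and at most $\beta^{f(\ell)-f(g_r)}$.
\item We have $c(a,b)\le2^\ell\beta^{f(\ell)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$, for all $L$ and $\rho$ at once. Part~2 is trivial for $r=1$ and otherwise follows from part~1. Part~3 follows from part~2, as there are at most $2^\ell$ types. It remains to prove part~1.

Choose $s$ with $0<s<r$ such that $i=g_1+\dots+g_s$ is as close to $\ell/2$ as possible. Passing to the dual lattice and $-\rho$ if necessary, we may assume $i\le\ell/2$. Put $g=g_{s+1}$ and $j=\ell-i-g$. Then $0\le j\le i$, for otherwise $s+1$ would be a better choice.

Every candidate $x$ for $x_s$ satisfies $c(a,x)c(x,b)\le2^\ell\beta^{f(i)+f(\ell-i)}$ by induction. By Lemma~\ref{lem:weight} for $[a,b]$, there are at most $\beta^{\ell+f(i)+f(\ell-i)}$ candidates. For each of them, the part of the chain in $[a,x]$ can be chosen in at most $\beta^{f(i)-f(g_1)}$ ways.

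\emph{Case $g<\ell/2$.} Here $j>0$, so the part in $[x,b]$ has at least two steps. It can be chosen in at most $\beta^{f(\ell-i)-f(g)-f(g_r)}$ ways. Since $0\le\ell-2i\le g$, we have
\[
\ell+2f(i)+2f(\ell-i)-f(g)=2\ell^2-3\ell+2(\ell-2i)^2-2g^2+2g\le f(\ell).
\]
Multiplying the three bounds proves the claim.

\emph{Case $g\ge\ell/2$.} Now $i+j\le\ell/2$, so $2f(i)+2f(j)\le4i(i+j)-4i\le2i\ell-4i$. Also $f(\ell)-f(\ell-i)=2i(2\ell-i-1)$. Therefore
\begin{equation}\label{eq:jump}
f(\ell)-f(\ell-i)-2f(i)-2f(j)\ge2i(\ell-i+1)\ge2\ell.
\end{equation}
If $j=0$, then $g_r=\ell-i$ and $c(x,b)=1$. Lemma~\ref{lem:weight} then leaves at most $\beta^{\ell+f(i)}$ candidates $x$. So there are at most $\beta^{\ell+2f(i)-f(g_1)}$ chains, which suffices by \eqref{eq:jump}.

If $j>0$, fix $x$. Every candidate $y$ for $x_{s+1}$ has $c(x,y)=1$ and $c(y,b)\le2^j\beta^{f(j)}$. By Lemma~\ref{lem:weight} for $[x,b]$, there are at most $\beta^{\ell+f(j)}$ such $y$. Each has at most $\beta^{f(j)-f(g_r)}$ continuations. The product of the four bounds is $\beta$ to the power
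\[
2\ell+2f(i)+2f(j)+f(\ell-i)-f(g_1)-f(g_r),
\]
and \eqref{eq:jump} finishes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:sunflower}
Let $k\ge2$. A lattice of length $h$ without a sublattice $M_{k+1}$ has at most $(4k)^{2h^2}$ elements.
\end{theorem}
\begin{proof}
We may assume $h\ge1$. Let $\rho(x)$ be the length of $(x]$. By Lemma~\ref{lem:chains} there are at most $2^h\beta^{2h^2-2h}$ maximal chains. They cover the lattice, and each has at most $h+1\le2^h$ elements. \qed
\end{proof}

\begin{corollary}\label{cor:upper}
For $n\ge2$, every lattice with at least $(4n)^{2n^2}$ elements has a dismantlable sublattice with exactly $n$ elements.
\end{corollary}
\begin{proof}
It contains a chain with $n$ elements or $M_{n+1}$. Both are dismantlable. \qed
\end{proof}

\section{Dismantling in a Single Step}\label{sec:step}

A dismantling interval splits a lattice into two proper sublattices, and one of them keeps at least half of the elements. In general we can guarantee the following.

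\begin{theorem}\label{thm:cube}
Every lattice $L$ with $N\ge3$ elements has a proper sublattice with at least $N^{1/3}$ elements.
\end{theorem}
\begin{proof}
Let $m\ge2$ be the largest size of a proper sublattice. Let $A$ be a maximal set of pairwise complementary elements of $L\setminus\{\bot,\top\}$. Deleting one element of $A$ from $A\cup\{\bot,\top\}$ leaves a proper sublattice, so $|A|<m$.

If $(a]\cup[a)=L$ for some $a\in A$, then $N\le2m\le m^3$. Otherwise each $(a]\cup[a)$ is a proper sublattice. Then, for each $a\in A$, there are altogether fewer than $m$ filters $[u)$ with $\bot<u\le a$ and ideals $(v]$ with $a\le v<\top$. They contain $\bot$, $\top$, and every element that is not complementary to $a$. By the maximality of $A$, these filters and ideals cover $L$ as $a$ runs through $A$. Each has at most $m$ elements, so $N\le m^3$. \qed
\end{proof}

Projective planes are the familiar examples in which only a square root can be kept.

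\begin{proposition}\label{prop:plane}
For $n\ge36$ there is a lattice with a gap $(k,n)$, where $k\le5\sqrt n$.
\end{proposition}
\begin{proof}
Take the plane over $\mathbb F_p$ for a prime $p$ with $\sqrt n\le p\le2\sqrt n$. A proper sublattice contains no quadrangle, so all of its points but at most one are collinear. It thus has at most $p+2$ points and, dually, at most $p+2$ lines. Put $k=2p+6$. \qed
\end{proof}

To reach the cube root we keep a random part of a plane. We control its subsets by small samples, an idea due to Kleitman and Winston \cite{KW}. For its use in random parts of geometries, cf.\ \cite{MV}. A line is a \emph{tangent} of a point set $U$ if it contains exactly one point of $U$, and a \emph{secant} if it contains more. Let $B(U)$ be the set of points outside $U$ that lie on fewer than $|U|/2$ tangents of $U$.

\begin{lemma}\label{lem:tangents}
In a projective plane of order $q$, if $1\le|U|\le q/4$, then $|B(U)|\le32q$.
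\end{lemma}
\begin{proof}
Put $w_\ell=|\ell\cap U|$ for secants $\ell$ and $w_\ell=0$ for other lines. Counting pairs of points gives $W:=\sum w_\ell\le|U|^2$ and $\sum w_\ell^2\le2|U|^2$. For $\varphi(x)=\sum_{\ell\ni x}w_\ell$ we have
\[
\sum_x\varphi(x)=(q+1)W,\qquad\sum_x\varphi(x)^2=W^2+q\sum_\ell w_\ell^2.
\]
There are $q^2+q+1$ points. So the mean $\bar\varphi$ is at most $W/q\le|U|/4$, and $\sum_x(\varphi(x)-\bar\varphi)^2\le2q|U|^2$. A point $x\notin U$ lies on $|U|-\varphi(x)$ tangents. Each point of $B(U)$ therefore contributes more than $|U|^2/16$ to the last sum. \qed
\end{proof}

\begin{theorem}\label{thm:random}
For all sufficiently large $n$ there is a lattice with a gap $(k,n)$, where $k=O(n^{1/3}(\log n)^{2/3})$.
\end{theorem}
\begin{proof}
Take a plane of large prime order $q$. Put $v=q^2+q+1$, $\tau=\log v$ and $\theta=\tau/\sqrt q$. Choose each point and each line independently with probability $\theta$, and let $Q$ be the resulting configuration lattice. Consider the following statements about a nonempty set $U$ of points of the plane.
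\begin{enumerate}
\item[(i)] If $|U|\le q/4$, then $B(U)$ has at most $\max(192\tau\sqrt q,\,2\tau|U|)$ chosen points.
\item[(ii)] If $U$ has $\sigma\ge16\sqrt q\,|U|$ secants, then at least $\theta\sigma/2$ of them are chosen.
\end{enumerate}
By Lemma~\ref{lem:tangents} and the Chernoff bounds, each fails with probability at most $v^{-2|U|}$. The sum of these numbers over all $U$ is at most $1/(v-1)$. We can therefore fix $Q$ such that (i), (ii) and their duals always hold, and $|Q|\ge\theta v/2$.

Let $u$ be an integer with $64\sqrt q\le u\le q/8$. We claim that every set $X$ of at least $5\tau u$ chosen points has at least $\theta u^2/4\ge16\tau u$ chosen secants. Start with any $U\subseteq X$ of size $u$. As long as $|U|<2u$, statement (i) gives $|U|+|B(U)\cap X|\le2u+4\tau u<|X|$. So we can add to $U$ a point of $X$ that turns at least $u/2$ tangents into secants. We end with $|U|=2u$ and at least $u^2/2\ge16\sqrt q\,|U|$ secants. Now (ii) proves the claim.

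Let $K$ be a sublattice of $Q$. By duality, assume that it has $s$ points and at most $s$ lines, and put $u=\lfloor s/(5\tau)\rfloor$. All chosen secants of its point set belong to $K$. If $64\sqrt q\le u\le q/8$, then $K$ has at least $16\tau u>s$ lines, which is impossible. If $u<64\sqrt q$, then $|K|\le2s+2\le700\tau\sqrt q$. If $u>q/8$, the claim for $\lfloor q/8\rfloor$ gives $|K|>\tau q^{3/2}/300$.

Finally, let $q$ be the least prime with $\tau q^{3/2}/300\ge n$. Then $Q$ has the gap $(700\tau\sqrt q,n)$. Bertrand's postulate gives $\tau q^{3/2}=O(n)$, and the bound on $k$ follows. \qed
\end{proof}

Passing to a minimal sublattice with more than $n$ elements, we obtain:

\begin{corollary}\label{cor:sharp}
For infinitely many $N$ there is a lattice with $N$ elements all of whose proper sublattices have $O(N^{1/3}(\log N)^{2/3})$ elements.
\end{corollary}

For large $N$ these lattices have no dismantling interval, so they are their own DI-cores.

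\section{Large Lattices with a Gap}\label{sec:lower}

The examples found so far have size polynomial in $n$. We now enlarge them exponentially while keeping most of the gap. First we place such a lattice inside a block in which certain triples generate more than $n$ elements. Then we glue copies of the block along a tree, so that a sublattice which spreads out over the tree contains one of these triples.

We begin with a substitution that is related to Day's doubling \cite{Day}.

\begin{lemma}\label{lem:insert}
Let $F$ be a configuration lattice and $o$ one of its points. Let $m_0,\dots,m_r$ be distinct lines of $F$ through $o$, each containing two further points of $F$. Let $Q$ be a lattice and $q_1,\dots,q_r\in Q$. Then there is a lattice $R$ with a surjective homomorphism $\pi\colon R\to F$ such that:
\begin{enumerate}
\item The fibre over $o$ is a copy of $Q$, and at most $|F|+r$ elements lie outside it. The fibre over each $y\not\ge o$ is a singleton.
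\item Every sublattice that is mapped onto $F$ contains the copies of $q_1,\dots,q_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q_0=\top$. Let $R\subseteq F\times Q$ consist of the pairs
\[
(y,\bot)\ \ (y\not\ge o),\qquad(o,x)\ \ (x\in Q),\qquad(y,\top)\ \ (y>o),\qquad(m_s,q_s)\ \ (0\le s\le r).
\]
Consider two pairs with first coordinates $y$ and $y'$. Their infimum clearly lies in $R$ if $y\wedge y'\not\ge o$ or $y\wedge y'=o$. If $y\wedge y'>o$, the pairs are comparable. So $R$ is a lattice. The two pairs also have an upper bound in $R$ with first coordinate $y\vee y'$. Hence the first projection $\pi$ is a homomorphism, and part~1 is clear.

A sublattice that is mapped onto $F$ contains the pairs over the two further points of $m_s$. It thus contains their supremum $(m_s,q_s)$, and for $s\ge1$ also $(m_s,q_s)\wedge(m_0,\top)=(o,q_s)$. \qed
\end{proof}

From now until Theorem~\ref{thm:amplify}, let $2\le k\le n$ be integers such that some lattice has the gap $(k,n)$.

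\begin{lemma}\label{lem:five}
There is a lattice $Q$ with the gap $(6k+14,n)$ in which some five elements generate more than $n$ elements.
\end{lemma}
\begin{proof}
Put $r=k+1$. In the real projective plane take the points $a_s=(s,0)$ and $b_s=(s,1)$ for $0\le s\le r$. Take the two horizontal lines through them, the vertical lines $m_s=a_sb_s$, and the parallel lines $b_sa_{s+1}$. Add the points at infinity $o$ and $o'$ of the last two families. The configuration lattice $F$ has $4r+9$ elements. It is generated by $a_0$, $o$, $o'$ and the two horizontal lines, since these successively give $m_0,b_0,b_0a_1,a_1,m_1$ and so on.

Apply Lemma~\ref{lem:insert} to $F$ and $k+1$ distinct elements of a lattice with the gap $(k,n)$. Call the result $Q$. At most $5k+14$ elements lie outside the fibre over $o$, so $Q$ has the stated gap. Preimages of the five generators of $F$ generate a sublattice that meets this fibre in more than $k$ elements, and hence in more than $n$. \qed
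\end{proof}

\begin{lemma}\label{lem:block}
There is a lattice $P$ that contains $Q$ as an interval and has elements $g_1,g_2,g_3$ with the following properties, where $\{i,j,l\}=\{1,2,3\}$.
\begin{enumerate}
\item[(P1)] We have $|P\setminus Q|\le100$.
\item[(P2)] We have $g_i\wedge g_j\not\le g_l$, and $g_i$ is incomparable with every element of $Q$.
\item[(P3)] Each of the sets $\{g_1,g_2,g_3\}$ and $\{g_i,g_j,c\}$ with $c\in Q$ generates more than $n$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ be the $64$-element lattice of the plane over $\mathbb F_5$. Apply Lemma~\ref{lem:insert} to the point $o=(1,1,1)$, the six lines through it, and the five elements of $Q$ from Lemma~\ref{lem:five}. We obtain a lattice $R\supseteq Q$ with $|R\setminus Q|\le69$. Every sublattice of $R$ whose image contains a quadrangle has more than $n$ elements.

Let $p_1=(0,1,1)$, $p_2=(1,0,1)$, $p_3=(1,1,0)$, and let $\ell_i$ be the line on which the $i$th coordinate vanishes. We identify these elements with their unique preimages in $R$. The $p_i$ are distinct atoms of $R$ with $p_i<\ell_i$. Every $x\in Q$ satisfies $x\not\ge p_i$ and $x\not\le\ell_i$. The points $p_i$, $p_j$, $\ell_i\wedge\ell_j$ form a triangle, and neither $o$ nor $p_l$ lies on one of its sides. Consequently:
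\begin{quote}
$(*)$ The elements $p_i,\ell_i,p_j,\ell_j$, together with $p_l$ or with any $x\in Q$, generate more than $n$ elements of $R$.
\end{quote}

Let $D$ be the free distributive lattice on $d_1,d_2,d_3$, and let $\mu$ be the median of the generators. Then $D$ consists of the $d_i$ and two cubes. The cube $(\mu]$ has the coatoms $d_i\wedge\mu$, and the cube $[\mu)$ has the atoms $d_i\vee\mu$. Call the four other elements below $\mu$ \emph{low} and the four other elements above $\mu$ \emph{high}. Let $P$ consist of all $(y,x)\in D\times R$ with $x\in X_y$, where
\[
\begin{array}{c|c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
y&\text{low}&d_i\wedge\mu&d_i&\mu&d_i\vee\mu&\text{high}\\\hline
X_y&\{\bot\}&\{\bot,p_i\}&\{p_i\}&R&\{\ell_i,\top\}&\{\top\}
\end{array}
\]
We check that $x\wedge x'\in X_{y\wedge y'}$ for $(y,x),(y',x')\in P$. This is immediate if $y\wedge y'\ge\mu$. If $y\wedge y'=d_i$, then one of $x,x'$ equals $p_i$ and the other is at least $p_i$. If $y\wedge y'=d_i\wedge\mu$, then one of $y,y'$ lies in $\{d_i\wedge\mu,d_i\}$, so $x\wedge x'\le p_i$. If $y\wedge y'$ is low, then either one of $y,y'$ is low, or $x\le p_i$ and $x'\le p_j$ for some $i\ne j$. In both cases $x\wedge x'=\bot$. Thus $P$ is a lattice.

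Put $g_i=(d_i,p_i)$ and identify $Q$ with $\{\mu\}\times Q$. Exactly $23$ elements lie outside the interval $\{\mu\}\times R$, which gives (P1). Property (P2) holds already for the first coordinates.

Each set in (P3) generates $u=(\mu,\bot)$ and $v=(\mu,\top)$. Indeed, $u$ is the supremum of the three elements $g_i\wedge g_j$, and $v$ is the infimum of the three elements $g_i\vee g_j$. For $c\in Q$ we have $g_i\wedge c=(d_i\wedge\mu,\bot)$ and $g_i\vee c=(d_i\vee\mu,\top)$, whence
\[
u=(g_i\wedge c)\vee(g_j\wedge c),\qquad v=(g_i\vee c)\wedge(g_j\vee c).
\]
Finally, $(g_i\wedge v)\vee u=(\mu,p_i)$ and $(g_i\vee u)\wedge v=(\mu,\ell_i)$. So (P3) follows from $(*)$. \qed
\end{proof}

We turn to the gluing. Its overall shape, a tree times the integers, is borrowed from the modular lattices associated with affine buildings, cf.\ \cite{Hirai}.

Let $Z=\mathbb Z\times P$ be ordered lexicographically, so that $Z$ is a stack of copies of $P$. We call $t$ the \emph{level} of $(t,x)$. Let $T$ be the complete binary tree of depth $h\ge1$. Color its edges with $1,2,3$ so that adjacent edges have different colors. Take a copy $Z_v$ of $Z$ for each vertex $v$. For each edge $e=vw$ of color $i$ and each $t\in\mathbb Z$, identify the elements $(t,g_i)$ of $Z_v$ and $Z_w$, and call the result $e_t$. Let $\Lambda$ be the union of the $Z_v$, equipped with the transitive closure of their orders.

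The two components of $T-e$ determine the two \emph{sides} of $e$ in $\Lambda$. They intersect in the chain of all $e_t$. An element of level $t$ in $Z_v$ lies between $e_{t-1}$ and $e_{t+1}$ for each edge $e$ at $v$. By following paths in $T$, we see that every element of $\Lambda$ lies between two members of the chain of any edge. Since the level is monotone, we may define
\[
\lo_e(x)=\max\{t\mid e_t\le x\},\qquad\hi_e(x)=\min\{t\mid x\le e_t\}.
\]
We call $[\lo_e(x),\hi_e(x)]$ the \emph{$e$-shadow} of $x$. The only element with $e$-shadow $[t,t]$ is $e_t$.

\begin{lemma}\label{lem:glue}
The set $\Lambda$ is a lattice, and all $Z_v$ and all sides are sublattices. Let $x$ and $y$ lie on opposite sides of $e$.
\begin{enumerate}
\item We have $x\le y$ if and only if $\hi_e(x)\le\lo_e(y)$.
\item If $t=\hi_e(y)\le\hi_e(x)$, then $x\vee y=x\vee e_t$.
\item If $t=\lo_e(y)\ge\lo_e(x)$, then $x\wedge y=x\wedge e_t$.
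\end{enumerate}
\end{lemma}
\begin{proof}
We prove this for the structure built on any subtree of $T$, by induction on the size of the subtree. The case of one vertex is trivial. Otherwise let $e$ be any edge. By induction, the structures $A\ni x$ and $B\ni y$ built on its two components are lattices, and they induce the same order on their common chain. The transitive closure therefore only adds the comparisons between $A$ and $B$ that pass through some $e_t$. It is an order, and part~1 holds.

If $b\in B$ is above $a,a'\in A$, then the largest $e_s\le b$ is above $a$ and $a'$. Hence suprema in $A$ are suprema in $A\cup B$. The same holds for infima and for $B$.

In part~2, the element $x\vee e_t\in A$ is an upper bound of $x$ and $y$. Every upper bound in $A$ is above $x$ and $e_t$. Every upper bound in $B$ is above $e_{\hi_e(x)}\ge x\vee e_t$. This proves part~2, and part~3 is dual. By symmetry in $x$ and $y$, all suprema and infima of pairs exist. \qed
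\end{proof}

Seen from a vertex $v$, an element lies \emph{beyond} an edge $f$ at $v$ if it belongs to the side of $f$ that does not contain $Z_v$. Let $e$ be another edge at $v$. The $g_i$ are pairwise incomparable by (P2), so $e_t$ has the $f$-shadow $[t-1,t+1]$. By Lemma~\ref{lem:glue}, every $x$ beyond $f$ satisfies
\begin{equation}\label{eq:move}
\lo_e(x)=\lo_f(x)-1,\qquad\hi_e(x)=\hi_f(x)+1.
\end{equation}
The next lemma allows us to calculate with shadows alone.

\begin{lemma}\label{lem:cut}
Let $x$ and $y$ lie on opposite sides of $e$, let $x$ have the $e$-shadow $[s,t]$, and let $s\le r\le t$. If $\hi_e(y)=r$, then $x\vee y$ lies on the side of $x$ and has the $e$-shadow $[r,t]$. If $\lo_e(y)=r$, then $x\wedge y$ lies on the side of $x$ and has the $e$-shadow $[s,r]$.
\end{lemma}
\begin{proof}
The two statements have dual proofs, and we give the first. By Lemma~\ref{lem:glue}, $x\vee y=x\vee e_r$ lies on the side of $x$, and clearly $\hi_e(x\vee e_r)=t$. It remains to show, for all $x$, $e$ and $r$, that
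\[
\lo_e(x)\le r\quad\Longrightarrow\quad\lo_e(x\vee e_r)=r.
\]
We may assume $e_r\not\le x$. We use induction on the distance between $e$ and a vertex $w$ with $x\in Z_w$. If $w$ is an end of $e$, then $x$ has level at most $r$. So $x\vee e_r$ has level $r$ and is not above $e_{r+1}$.

Otherwise let $v$ be the end of $e$ closer to $w$, and let $f$ be the first edge from $v$ towards $w$. If $x\le f_r$, then $x\vee e_r$ is below $f_r\vee e_r$, which has level $r$, and we are done. If not, then $\hi_f(x)\ge r+1=\hi_f(e_r)$. So $x\vee e_r=x\vee f_{r+1}$, and this element lies beyond $f$. By \eqref{eq:move} we have $\lo_f(x)\le r+1$. Induction gives $\lo_f(x\vee e_r)=r+1$, and \eqref{eq:move} gives the claim. \qed
\end{proof}

Write $P_{v,z}$ and $Q_{v,z}$ for the copies of $P$ and $Q$ on level $z$ of $Z_v$.

\begin{lemma}\label{lem:trigger}
Fix a sublattice $K$ of $\Lambda$, a vertex $v$ and a level $z$. Call an edge $e$ at $v$ \emph{active} if $K$ has an element beyond $e$ whose $e$-shadow contains $[z-1,z+1]$. Then $|K|>n$ in each of the following cases.
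\begin{enumerate}
\item Two edges at $v$ are active, and $K$ meets $Q_{v,z}$.
\item Three edges at $v$ are active.
\end{enumerate}
\end{lemma}
\begin{proof}
We use \eqref{eq:move} and Lemma~\ref{lem:cut} throughout.

1. Let $x$ and $y$ witness that $e$ and $f$ are active, and let $c\in K\cap Q_{v,z}$. By (P2), $c$ has the $e$-shadow $[z-1,z+1]$. So $x\vee c$ and $x\wedge c$ lie beyond $e$, with $\lo_e(x\vee c)=z+1$ and $\hi_e(x\wedge c)=z-1$. Hence $\lo_f(x\vee c)=z=\hi_f(x\wedge c)$. It follows that
\[
\bigl(y\vee(x\wedge c)\bigr)\wedge(x\vee c)
\]
has the $f$-shadow $[z,z]$. Thus $f_z\in K$, and by symmetry $e_z\in K$. Now apply (P3) in $P_{v,z}$.

2. We refer to the edges at $v$ by their colors. Let $x_i$ witness that edge $i$ is active, and let $[s_i,t_i]$ be its $i$-shadow. Put $s=\max_is_i\le z-1$. Let $S_i$ be the set of all $r$ such that $K$ has an element beyond $i$ with $i$-shadow $[r,t_i]$. For $\{i,j,l\}=\{1,2,3\}$ we establish two rules.

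\emph{(a) If $r\in S_i$, $s\le r\le z+1$, and $S_j$ contains some $r'<r$, then $r\in S_l$.}
Let $x$ and $y$ witness $r\in S_i$ and $r'\in S_j$. As $\lo_j(x)=r-1$, the element $x\wedge y$ lies beyond $j$ and has the $j$-shadow $[r',r-1]$. So $\hi_l(x\wedge y)=r$, and $x_l\vee(x\wedge y)$ witnesses $r\in S_l$.

\emph{(b) If $r\in S_i\cap S_j$ and $s\le r\le z$, then $r+1\in S_l$.}
Let $x$ and $y$ be witnesses. Part~3 of Lemma~\ref{lem:glue}, applied first to $i$ and then to $j$, shows that $x\wedge y$ is the element $(r,g_i\wedge g_j)$ of $Z_v$. By (P2) we have $\hi_l(x\wedge y)=r+1$. So $x_l\vee(x\wedge y)$ witnesses $r+1\in S_l$.

The number $s$ lies in at least two of the sets. Indeed, if $s=s_i$, then either $s_j=s$ or rule (a) gives $s\in S_l$. Next, suppose that $r\in S_i\cap S_j$ with $s\le r\le z$. Then $r+1\in S_l$ by (b), and two applications of (a) put $r+1$ into $S_i$ and $S_j$. By induction, $z$ and $z+1$ lie in all three sets.

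The infimum of witnesses for $z\in S_j$ and $z+1\in S_i$ has the $j$-shadow $[z,z]$. So $K$ contains the elements $(z,g_j)$ of $Z_v$ for $j=1,2,3$, and (P3) applies. \qed
\end{proof}

\begin{theorem}\label{thm:amplify}
Let $2\le k\le n$ and $h\ge1$ be integers. If some lattice has the gap $(k,n)$, then some lattice with more than $2^{h+1}$ elements has the gap $(36hk+2500h^2,\,n)$.
\end{theorem}
\begin{proof}
Let $v$ and $w$ be vertices at distance $d\ge1$, and let $e$ be the first edge from $v$ towards $w$. On an edge at $w$, the shadow of an element of $P_{w,z}$ contains $z$, and that of an element of $Q_{w,z}$ is $[z-1,z+1]$. By \eqref{eq:move}:
\begin{quote}
$(**)$ The $e$-shadow of $x\in P_{w,z}$ contains $[z-d+1,z+d-1]$. If $x\in Q_{w,z}$, it equals $[z-d,z+d]$.
\end{quote}
Let $L$ be the interval of $\Lambda$ between the elements $(-h,\bot)$ and $(h,\top)$ of the copy of $Z$ at the root. It meets only $2h+1$ levels and is therefore finite. By $(**)$ it contains the $2^{h+1}-1$ disjoint sets $Q_{w,0}$. Hence $|L|>n$ and $|L|>2^{h+1}$.

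Let $K$ be a sublattice of $L$ with $|K|\le n$, and fix a level $z$. Let $V$ be the set of vertices $w$ for which $K$ meets $P_{w,z}$, and $W$ the set of those for which $K$ meets $Q_{w,z}$.

We have $|W|\le2$. Otherwise take three vertices of $W$ and their median $v$ in $T$. By $(**)$, part~1 of Lemma~\ref{lem:trigger} applies if $v$ is one of the three, and part~2 applies if it is not. Both contradict $|K|\le n$.

Next, we have $|V|\le4h+4$. To see this, assume $V\ne\emptyset$ and take $w_1,w_2\in V$ at maximal distance. Suppose that some $w\in V$ has distance $d\ge2$ from the path between them, and let $v$ be the vertex of this path closest to $w$. By maximality, $w_1$ and $w_2$ have distance at least $d$ from $v$. By $(**)$, three edges at $v$ are active, a contradiction. So $V$ lies within distance one of a path with at most $2h+1$ vertices. As all degrees are at most three, the bound follows.

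By (P1) and Lemma~\ref{lem:five}, summation over the levels gives
\[
|K|\le(2h+1)\bigl(2(6k+14)+100(4h+4)\bigr)\le36hk+2500h^2,
\]
as required. \qed
\end{proof}

We can now prove the main results.

\begin{theorem}\label{thm:main}
For all $n\ge2$ we have $2^{\sqrt n/200}\le\psi(n)\le(4n)^{2n^2}$.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For $n<200^2$, the lower bound follows from $\psi(n)\ge2$. Otherwise apply Theorem~\ref{thm:amplify} with $h=\lfloor\sqrt n/200\rfloor$ and the $k\le5\sqrt n$ of Proposition~\ref{prop:plane}. Then $36hk+2500h^2\le0.9n+0.0625n<n$. So some lattice with more than $2^{h+1}$ elements has no sublattice of size $n$. \qed
\end{proof}

\begin{theorem}\label{thm:threshold}
If $0<\alpha\le1/3$, then $\psi_\alpha(n)=\lceil n^\alpha\rceil$ for all $n\ge2$. If $1/3<\alpha\le1$ and $0<\delta<\min(\alpha-1/3,\,\alpha/2)$, then $2^{n^\delta}\le\psi_\alpha(n)\le(4n)^{2n^2}$ for all sufficiently large $n$.
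\end{theorem}
\begin{proof}
Clearly $\psi_\alpha(n)\ge\lceil n^\alpha\rceil$. Let $\alpha\le1/3$ and $|L|\ge n^\alpha$. If $|L|\le n$, then $L$ itself has a suitable size. Otherwise apply Theorem~\ref{thm:cube} to a minimal sublattice with more than $n$ elements.

Now let $\alpha>1/3$. The upper bound follows from $\psi_\alpha\le\psi$. For the lower bound apply Theorem~\ref{thm:amplify} with $h=\lceil n^\delta\rceil$ and the $k$ of Theorem~\ref{thm:random}. The choice of $\delta$ gives $36hk+2500h^2=o(n^\alpha)$. \qed
\end{proof}

We finally return to intervals. Adding a new least and a new greatest element turns any lattice into a dismantling interval, so a trivial DI-core does not prevent gaps. Call a lattice \emph{hereditarily dismantlable by intervals} if each of its sublattices $K$ with $|K|\ge2$ has a quasi-dismantling interval other than $K$. This class contains the dismantlable lattices. It also contains the semidistributive lattices, since their atoms are supremum-prime. Nevertheless, the size of the sublattice that can be guaranteed in this wider class is still polylogarithmic.

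\begin{corollary}
Let $N$ be large. Every lattice with at least $N$ elements has a dismantlable sublattice with $\Omega(\sqrt{\log N/\log\log N})$ elements. In some lattice with at least $N$ elements, every sublattice that is hereditarily dismantlable by intervals has $O((\log N)^2)$ elements.
\end{corollary}
\begin{proof}
The first statement follows from Corollary~\ref{cor:upper}. For the second, put $h=\lceil\log N\rceil$ and $n=(500h)^2$. Proposition~\ref{prop:plane} and Theorem~\ref{thm:amplify} give a lattice with more than $N$ elements and the gap $(0.37n,n)$. In it, a minimal sublattice with more than $n$ elements is not the union of two proper sublattices. It therefore has no quasi-dismantling interval other than itself. So no sublattice with more than $n$ elements is hereditarily dismantlable by intervals. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Birkhoff's function satisfies $\psi(n)=2^{n^{\Theta(1)}}$. The same type of growth persists when sizes between $n^\alpha$ and $n$ are accepted, for each fixed $\alpha>1/3$. At $\alpha=1/3$ the obstruction disappears, because a single dismantling step can always keep the cube root of the number of elements.

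We have not determined the power of $n$ in $\log\psi(n)$. Our bounds place it between $1/2$ and $2$. We also do not know whether the exponent $2h^2$ in Theorem~\ref{thm:sunflower} can be made nearly linear in $h$. Such an improvement would lower the upper end of this range to $1$.

\end{document}
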